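# The Sample Complexity of Extrapolating from Base Policies in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the occupancy measures of two policies agree up to a factor $1+1/\lambda$. Banijamali, Abbasi-Yadkori, Ghavamzadeh and Vlassis showed that a signed combination of the two measures improves on the better policy by $\lambda$ times the difference of their values. Their method takes the measures as input, and they suggest estimating them by roll-outs. We determine how many roll-outs this guarantee requires. With $X$ states, horizon $H=1/(1-\gamma)$ and accuracy $\varepsilon$, the answer is $X\min\{\lambda,\sqrt H\}/\varepsilon^2$, up to logarithmic factors. The lower bound holds for every method that, like theirs, uses the cost only through the values of the base policies. When the overlap is large, such methods can need nearly $\sqrt H$ times more samples than it takes to solve the whole MDP with known costs. The upper bound is attained by a model-free algorithm and extends to any number of base policies.

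## 1 Introduction

When a few reasonable policies for a control problem are available, one hopes to combine them into a better one at less expense than solving the problem from scratch. Banijamali et al. (2018) proved that finding the best mixture of such base policies is NP-hard. They proposed to search a *dual space* instead, made of signed combinations $\xi_\theta=\sum_i\theta_i\mu_i$ of the base occupancy measures.

The benefit of the dual space comes from negative weights. If $\mu_1$ and $\mu_2$ agree pointwise up to a factor $1+1/\lambda$, then $(1+\lambda)\mu_1-\lambda\mu_2$ is again an occupancy measure. Its cost is
$$J(\pi_1)-\lambda\big(J(\pi_2)-J(\pi_1)\big).\tag{1}$$
This is the improvement derived at the end of their Section 4. Their algorithm needs only the measures $\mu_i$ and the numbers $J(\pi_i)$. For large problems they suggest estimating the measures by roll-outs, but their analysis treats the measures as exact.

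In this paper we find the price of that estimation, for the best possible estimator. Let $K=\min\{\lambda,\sqrt H\}$. First, we show that coming within $\varepsilon$ of (1) takes $\Omega\big(XK/(\varepsilon^2\log(1/\varepsilon))\big)$ roll-outs. This holds with two actions, exact base values, adaptively chosen roll-out policies, and an arbitrary output policy. With a generative model and constant accuracy, the bound is $\Omega(XKH)$ transitions. In comparison, $\widetilde O(XH)$ transitions suffice to solve the same MDP when the costs are known.

Second, we give an algorithm that uses $\widetilde O(XK/\varepsilon^2)$ roll-outs, whatever the number of actions. Estimating each measure separately and applying the triangle inequality gives a bound proportional to $\lambda^2$, and yields only a vector near $\xi_\theta$, which must still be turned into a policy. Our bound is at most linear in $\lambda$, and it stops growing at $\lambda=\sqrt H$.

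To see where $K$ comes from, consider a random walk on a cycle of $k$ states, run for about $k^2$ steps. One base policy is unbiased and the other has a drift of order $1/\lambda$. Suppose that the starting distribution is uniform except for a broad bump of relative height $1/k$. The drift carries the bump a fraction $k/\lambda$ of the way around the cycle. This changes the occupancy by order $1/\lambda$, and extrapolation multiplies the change by $\lambda$. So $\xi_\theta$ depends at constant order on a bump that takes $k^2$ roll-outs to locate, which is $k$ roll-outs per state. The example works for $k$ up to order $K$. Our upper bound shows that no MDP is substantially worse.

We know of no earlier lower bound for this task. Badiei Khuzani et al. (2019) analyze a stochastic solver for the dual-space program, with the base occupancy measures as features. Like Banijamali et al., they work in the linear programming framework used by Abbasi-Yadkori et al. (2014). Zaki et al. (2021) study gradient methods for mixtures, and Huang and Jiang (2024) estimate gradients of occupancy measures. The lower bounds of Krishnamurthy et al. (2025) concern agnostic search over general policy classes. For solving a tabular MDP, the optimal rate is due to Azar et al. (2013) and Li et al. (2020). Our result shows that dual-space extrapolation cannot attain that rate.

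### 1.1 Notation

We write $[m]=\{1,\dots,m\}$ and let $e_z$ be the $z$th unit vector. Measures are row vectors and functions are column vectors. Inequalities, absolute values, products of functions, $\wedge$ (minimum), $\vee$ (maximum) and $[\cdot]_+$ are taken pointwise. The symbols $\lesssim$, $\asymp$, $O$ and $\Theta$ hide absolute constants, and $\widetilde O$ also hides logarithms.

## 2 Preliminaries

An MDP has $X$ states, $A$ actions, a cost $c$ with values in $[0,1]$, a transition kernel $P$, an initial distribution $\alpha$, and a discount factor $\gamma$. We assume $H=1/(1-\gamma)\ge2$. A *roll-out* starts from $\alpha$ and stops with probability $1-\gamma$ after each action. The occupancy measure $\mu_\pi(x,a)$ is the expected number of visits to $(x,a)$ in a roll-out of $\pi$, divided by $H$. The value of $\pi$ is $J(\pi)=\mu_\pi c\in[0,1]$.

We are given stationary base policies $\pi_1,\dots,\pi_m$, with occupancy measures $\mu_1,\dots,\mu_m$, and weights $\theta\in\mathbb R^m$ that sum to one. For $\lambda\ge1$, we call the instance *admissible* if
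$$\mu_i\le(1+1/\lambda)\,\mu_j\quad\text{for all }i,j\in[m],\qquad\text{and}\qquad \xi_\theta=\sum_i\theta_i\mu_i\ge0.\tag{2}$$
The first condition is the overlap condition of Banijamali et al. It implies the second when $\theta=(1+\lambda,-\lambda)$. Since $\xi_\theta$ satisfies the flow equations, the second condition makes it the occupancy measure of a policy. Throughout,
$$K=\lambda\wedge\sqrt H,\qquad R=1+\|\theta\|_1/\lambda .$$
For the weights in (1), $R\le4$.

A *learner* knows $\alpha,\gamma,\lambda,\theta$, the base policies, and the exact values $J(\pi_i)$. It does not know $P$ or $c$. It observes the states and actions in roll-outs of adaptively chosen policies. Alternatively, it queries a *generative model*, which returns a sample of $P(\cdot|x,a)$ for any requested pair. It returns a policy $\widehat\pi$, possibly randomized and history-dependent. This is the access to the cost that the algorithm of Banijamali et al. has, since $c$ enters its subgradient only through the vector $(J(\pi_i))_i$.

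We consider two goals:
$$\mathbb E\|\mu_{\widehat\pi}-\xi_\theta\|_1\le\varepsilon\qquad\text{and}\qquad \mathbb EJ(\widehat\pi)\le\xi_\theta c+\varepsilon .$$
The first implies the second.

## 3 Hardness Result

The construction places many copies of the cycle from the introduction side by side. Each copy hides one sign, and both goals require the learner to recover some of these signs.

**Theorem 3.1.** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $H\ge2$, $\lambda\ge1$, $X\ge11K$ and $0<\varepsilon\le\varepsilon_0$. Suppose that either*

- *(I) $m=2$ and $\theta=(1+s,-s)$ with $s=\lambda$, or*
- *(II) $m=3$, $\lambda\le\sqrt H$, and $\theta=(\frac{1+s}2,\frac{1+s}2,-s)$ with $s\ge\lambda$.*

*Put $N_0=c_0XKR^2/\varepsilon^2$ and $N_1=N_0/\ln(1/\varepsilon)$. There is a family of admissible instances, with $X$ states and two actions, such that:*

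- *(a) Every learner that uses at most $N_0$ roll-outs, or at most $HN_0$ generative queries, has $\mathbb E\|\mu_{\widehat\pi}-\xi_\theta\|_1>\varepsilon$ on some instance.*
- *(b) Every learner that uses at most $N_1$ roll-outs, or at most $\varepsilon HN_1$ generative queries, has $\mathbb EJ(\widehat\pi)>\xi_\theta c+\varepsilon$ on some instance.*

*Proof.* Let $\tau=C\varepsilon$, where the absolute constant $C$ is fixed below. By the choice of $\varepsilon_0$, we may assume that $\tau$ is smaller than any given absolute constant. Set
$$k=\lceil K\rceil+3,\quad \omega=\frac{2\pi}k,\quad \eta=\frac1{10\lambda},\quad t=\frac{\tau\lambda}{sK},\quad q=\Big\lfloor\frac X{k+6}\Big\rfloor .$$
Then $k\le5K$, $t\le\tau\le1/5$, $q\asymp X/K$ and $R\asymp s/\lambda$.

**The MDP.** The actions are $\pm1$. There are $q$ disjoint blocks, and any remaining states are unreachable. A block has an entrance, a cycle $\mathbb Z_k$, two gates $\mathsf g_\pm$, and three absorbing states $\mathsf e_+,\mathsf e_-,\mathsf e_0$. The distribution $\alpha$ is uniform on the entrances. Each block has a hidden sign $\sigma$ and the following transitions.

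- The entrance returns to itself with probability $\gamma$. Otherwise it moves to $j\in\mathbb Z_k$, drawn with probability $(1+\sigma t\cos\omega j)/k$.
- From $j$, action $a$ leads to $j+a$ with probability $1-k^{-2}$. Otherwise it leads to $\mathsf g_\pm$, drawn with probability $(1\pm\varphi(j))/2$. Here $\varphi(j)=\sin\omega j$ in case (I) and $\varphi(j)=-\cos\omega j$ in case (II).
- From $\mathsf g_\pm$, action $+1$ leads to $\mathsf e_\pm$ and action $-1$ leads to $\mathsf e_0$.

The cost is $0$ at $\mathsf e_\sigma$, $1$ at $\mathsf e_{-\sigma}$, and $1/4$ elsewhere.

On the cycle, the mean action is $0$ under $\pi_m$ and $\eta$ under $\pi_1$. In case (II) it is $-\eta$ under $\pi_2$. At entrances and absorbing states all base policies play $+1$. Their behavior at the gates is specified below.

**Visit counts.** Let $\beta=\gamma(1-k^{-2})$. Since $H\ge k^2/25$, we have $1-\beta\asymp k^{-2}$. Therefore
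$$r=\frac{1-\beta}{1-\beta\cos\omega}\asymp1,\qquad v=\frac{\eta\beta\sin\omega}{1-\beta\cos\omega}\asymp\frac K\lambda .$$
Also $r\le1$ and $v\le\eta\cot(\omega/2)\le1$. A step with mean $\eta$ multiplies the Fourier mode $e^{\mathrm i\omega j}$ of a distribution by $\cos\omega-\mathrm i\eta\sin\omega$. Summing the geometric series, the expected number of visits to $j$ under $\pi_1$ is
$$\frac{\gamma}{q(1+\gamma)k(1-\beta)}\Big(1+\sigma tr\,\frac{\cos\omega j+v\sin\omega j}{1+v^2}\Big).$$
For the other policies, replace $v$ by $0$ or $-v$. Since $tv\asymp\tau/s$, the visit counts of the base policies agree up to a factor $1+O(\tau/s)$ on the cycle, and hence also at the gates.

Summing over $j$ gives the expected number of visits to $\mathsf g_{\pm\sigma}$. It has the form $\rho(1\pm u_1)$ under each $\pi_i$ with $i<m$, and $\rho(1\pm u_0)$ under $\pi_m$. These parameters do not depend on $\sigma$, and
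$$\rho\asymp\frac1q,\qquad |u_0|,|u_1|\le t,\qquad u_1-u_0=\frac{trv^{m-1}}{2(1+v^2)}\asymp\frac\tau s .$$
In case (II) the last estimate uses $K=\lambda$, which gives $v\asymp1$.

At both gates, let each $\pi_i$ with $i<m$ play $+1$ with probability $1/8$. Let $\pi_m$ play $+1$ with probability
$$\frac18\cdot\frac{1+s}s\cdot\frac{1-u_1}{1-u_0}\ \in\ \Big[\frac18,\ \frac18\Big(1+\frac1s\Big)\Big].$$
The base policies and their values are then the same for all choices of signs.

**Admissibility.** For $i<m$, the ratio $\mu_m/\mu_i$ equals $1+1/s$ at $(\mathsf g_{-\sigma},+1)$. At $(\mathsf g_\sigma,+1)$ it equals $(1+1/s)(1-\Theta(\tau/s))$, which lies in $[1,1+1/s]$. At $(\mathsf g_\pm,-1)$, the ratio and its inverse are at most $(1+\frac1{6s})(1+O(\tau/s))\le1+1/s$. The absorbing states inherit these bounds, and all the measures agree at the entrances. In case (II), $\mu_1=\mu_2$ off the cycles. Since $s\ge\lambda$, both parts of (2) hold off the cycles.

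On a cycle, any two of the measures agree up to a factor $\frac{1+\eta}{1-\eta}(1+O(\tau/s))\le1+1/\lambda$. In case (I) this also gives $\xi_\theta\ge0$. In case (II) the opposite drifts cancel, so $(\mu_1+\mu_2)/2=(1+O(\tau/s))\mu_3$, and again $\xi_\theta\ge0$.

The occupancy of an absorbing state is the probability that a roll-out reaches it. Hence
$$\xi_\theta(\mathsf e_{-\sigma})=0,\qquad \xi_\theta(\mathsf e_\sigma)=\frac{\gamma\rho(1+s)(u_1-u_0)}{4(1-u_0)}=:\frac\Delta q,$$
where $\Delta\asymp\tau$. Fix $C$ so that $\Delta\ge8\varepsilon$. Then
$$\xi_\theta c\le\frac14-2\varepsilon,\qquad \frac q{t^2}\asymp\frac{XKR^2}{\varepsilon^2}.\tag{3}$$

**What the learner sees.** Draw the signs $\sigma_1,\dots,\sigma_q$ independently and uniformly. The only transitions that depend on $\sigma_l$ are those that leave the entrance of block $l$. Let $T_l$ be the number of these that are observed. Each adds a term to the log-likelihood ratio of the true sign against its opposite. These terms may be drawn in advance as an i.i.d. sequence. They have absolute value at most $3t$ and, by the $\chi^2$ bound on relative entropy, mean at most $3t^2$. A roll-out contains at most one such transition. A generative query produces one with probability at most $1/H$.

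Let $a_{l,\pm}\in[0,1]$ be the probability that a roll-out of $\widehat\pi$, started in block $l$, reaches $\mathsf e_\pm$ when the entrance distribution is replaced by the uniform one. This is a function of the learner's output alone. A roll-out leaves the entrance at most once, so in block $l$ of the true MDP,
$$(1-t)\,a_{l,\pm}\le q\,\mu_{\widehat\pi}(\mathsf e_\pm)\le(1+t)\,a_{l,\pm}.\tag{4}$$

**Part (a).** Guess $\sigma_l$ by choosing the larger of $a_{l,+}$ and $a_{l,-}$. If the guess is wrong, (4) gives $\mu_{\widehat\pi}(\mathsf e_{-\sigma_l})\ge\frac23\mu_{\widehat\pi}(\mathsf e_{\sigma_l})$. The block then contributes at least $2\Delta/(3q)$ to the $\ell_1$ error.

In both sampling models, $\mathbb E\sum_lT_l\le N_0$. So the relative entropy caused by flipping one sign, averaged over blocks and signs, is at most $3t^2N_0/q$. By (3), this is at most $1/2$ when $c_0$ is small. By Pinsker's and Jensen's inequalities, the average probability of a wrong guess is at least $1/4$. The expected error is therefore at least $\Delta/6>\varepsilon$.

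**Part (b).** By (4) and $t\le1/5$,
$$\frac14-J(\widehat\pi)\le\frac{0.3}q\sum_{l=1}^q\big(a_{l,\sigma_l}-2a_{l,-\sigma_l}\big).\tag{5}$$
Fix $l$ and all the other signs. Let $\mathbb P_\pm$ be the two laws of the learner's observations and random choices. Averaging over $\sigma_l$, the expectation of the $l$th summand is
$$\frac12\sum_{\sigma=\pm}\big(\mathbb E_\sigma a_{l,\sigma}-2\,\mathbb E_{-\sigma}a_{l,\sigma}\big)\le\frac12\sum_{\sigma=\pm}\mathbb P_\sigma\Big(\frac{d\mathbb P_\sigma}{d\mathbb P_{-\sigma}}>2\Big).$$

Let $T=1/(200t^2\ln(1/\varepsilon))$. The first $\lfloor T\rfloor$ log-likelihood terms have total mean at most $(\ln2)/2$. By Hoeffding's maximal inequality, their partial sums ever exceed $\ln2$ with probability at most $\exp(-1/(200Tt^2))=\varepsilon$. So the $l$th summand has expectation at most $\varepsilon+\mathbb P(T_l>T)$.

For small $c_0$, (3) gives $N_1\le qT/6$. With roll-outs, $T_l$ is dominated by a binomial variable of mean at most $T/6$. Hence $\mathbb P(T_l>T)\le2^{-T}\le\varepsilon$, where we used $t\le C\varepsilon$ and took $\varepsilon_0$ small. With generative queries, Markov's inequality gives $\sum_l\mathbb P(T_l>T)\le\varepsilon N_1/T\le\varepsilon q$.

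In both cases the right side of (5) has expectation at most $0.6\varepsilon$. With (3), this gives $\mathbb EJ(\widehat\pi)\ge\xi_\theta c+1.4\varepsilon$. Each bound holds on average over the signs, and so for some choice of them. ∎

**Remarks:**

1. When $c$ is known, $\widetilde O(XAH/\varepsilon^2)$ generative queries suffice to find an $\varepsilon$-optimal policy among all policies (Li et al., 2020, in our normalization). For $A=2$, constant $\varepsilon$ and $\lambda\ge\sqrt H$, part (b) requires $\Omega(XH^{3/2})$ queries merely to match (1). An improved dual-space method must therefore use more of the cost than the base values.

2. Part (b) still holds if the learner returns a list of $\exp(\varepsilon^2q/4)$ policies and an oracle picks the best one. Given the observations, the signs are independent. The proof bounds the expectation of the largest posterior mean of the right side of (5) by $0.6\varepsilon$. By Hoeffding's lemma, maximizing over the list adds at most $\varepsilon/3$. So in large MDPs, tuning $\theta$ over a grid using the true cost does not avoid the bound.

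3. With fewer samples, almost all of the improvement is lost. In case (I), let $\tau$ be a small constant and replace the cost $1/4$ by $1/2$. Then (1) improves on $J(\pi_1)$ by a constant. By (4) and Pinsker's inequality, a learner with $N$ roll-outs improves on it by only $O\big(1/K+\sqrt{N/(XK)}\big)$ on average.

## 4 Reduction to Visit Budgets

We now give an algorithm that matches Theorem 3.1. Let $n_i(x)$ be the expected number of visits to $x$ in a roll-out of $\pi_i$, and let $\bar y=\sum_i\theta_in_i$. Then
$$H\xi_\theta(x,a)=\bar y(x)\pi_m(a|x)+d(x,a),\qquad d(x,a)=\sum_{i<m}\theta_in_i(x)\big(\pi_i(a|x)-\pi_m(a|x)\big).\tag{6}$$
Thus $\xi_\theta$ prescribes a *total* deviation $d(x,\cdot)$ from $\pi_m$ at each state. The algorithm estimates this total and spends it as a budget. It never computes the difference of visit counts $\sum_i\theta_i\widehat n_i$.

> **Input:** base policies, weights $\theta$, and an integer $N$.
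>
> 1. For each $i<m$, run $N$ roll-outs of $\pi_i$. Let $\widehat n_i(x)$ be the average number of visits to $x$.
> 2. Define $\widehat d$ as in (6), with $\widehat n_i$ in place of $n_i$. Set
> $$b(x)=\max_{a:\,\pi_m(a|x)>0}\frac{-\widehat d(x,a)}{\pi_m(a|x)},\qquad \widetilde\pi(a|x)=\pi_m(a|x)+\frac{\widehat d(x,a)}{b(x)}.$$
> 3. Run $N$ more roll-outs, counting visits across all of them. At the $j$th visit to $x$, follow $\widetilde\pi$ with probability $1\wedge[Nb(x)-j+1]_+$, and follow $\pi_m$ otherwise. Let $y(x)$ be the average number of visits to $x$.
> 4. Return $\widehat\pi(a|x)=\pi_m(a|x)+\widehat d(x,a)/\big(b(x)\vee y(x)\big)$.

*Figure 1: The budget algorithm, with the convention $0/0=0$.*

Since $\sum_a\widehat d(x,a)=0$, we have $b\ge0$, and both $\widetilde\pi$ and $\widehat\pi$ are policies. At each state visited in step 3, $\widehat\pi$ is the average of the action distributions used there.

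**Theorem 4.1.** *Let $p\in(0,1)$ and $\iota=\ln(2mXNH/p)$. On every admissible instance, the algorithm in Figure 1 uses $mN$ roll-outs, and with probability at least $1-p$,*
$$\|\mu_{\widehat\pi}-\xi_\theta\|_1\lesssim R\sqrt{\frac{XK\iota}N}.$$

Put $\delta=X\iota/N$ and $\epsilon=R\sqrt{K\delta}$. We may assume $\epsilon\le1$. By (2), the base policies reach the same states and use the same actions there. The algorithm uses only those actions, so we discard all other states. Then $n_i>0$, and (2) gives
$$|\mu_i-\mu_j|\le\tfrac1\lambda(\mu_i\wedge\mu_j),\qquad |\pi_i-\pi_j|\le\tfrac3\lambda(\pi_i\wedge\pi_j).\tag{7}$$

For a stationary policy $\pi$ with transition matrix $P_\pi$, let $M_\pi=\gamma P_\pi$ and $G_\pi=(I-M_\pi)^{-1}$. A subscript $i$ stands for $\pi_i$, so $n_i=\alpha G_i$. Let $x'$ denote the successor of $x$, where $f(x')=0$ for every function $f$ if the roll-out stops. Define
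$$\partial_\pi f(x)=\mathbb E_\pi|f(x')-f(x)|,\qquad \Gamma_\pi f(x)=\mathbb E_\pi(f(x')-f(x))^2 .$$
Expanding the square gives
$$\Gamma_\pi f=2f\cdot(I-M_\pi)f-(I-M_\pi)f^2.\tag{8}$$

Let $L_i=\operatorname{diag}(n_i)(I-M_i)$ and $D_i=\lambda(M_i-M_m)$. We use the symmetrized form of $L_i$, as in the study of Eulerian Laplacians (Cohen et al., 2017). By (8), it is
$$\mathcal E_i(f):=2f^\top L_if=\alpha f^2+n_i\Gamma_if .$$
This form is positive definite, because $\Gamma_if\ge f^2/H$. From (7),
$$|\mathcal E_m-\mathcal E_i|\le\tfrac1\lambda(\mathcal E_i\wedge\mathcal E_m),\qquad |(L_m-L_i)f|(x)\le\tfrac1\lambda n_i(x)\,\partial_if(x),\qquad |D_if|\le3\,\partial_mf,\qquad \Gamma_i\le4\Gamma_m.\tag{9}$$

An $\ell_1$ bound on the noise is not enough to control the budgets that go unspent. We use the stronger norm
$$\|u\|_*=\max_{\kappa\in\mathcal K}u\kappa,\qquad \mathcal K=\{\kappa\in\mathbb R^X:G_m|\kappa|\le1\}.$$
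It is monotone in $|u|$, and it satisfies $\|u\|_1\le H\|u\|_*$ and $\|n_m\|_*\le1$. By linear programming duality,
$$\|u\|_*=\min\{\|\beta\|_1:\ \beta\ge0,\ \beta G_m\ge|u|\}.\tag{10}$$
For $\kappa\in\mathcal K$ and $f=G_m\kappa$, the definition of $\mathcal K$ and (8) give
$$|f|\le1,\qquad \Gamma_mf\in2\mathcal K,\qquad |\kappa(z)|\,G_m(z,z)\le1.\tag{11}$$

The proof of Theorem 4.1 rests on four lemmas. The two parts of the first are relatives of the entrywise perturbation bound of O'Cinneide (1993) and of the resistance identity of Foster (1949).

**Lemma 4.2.** *Let $i\in[m]$ and $F_i^z=L_i^{-1}e_z=G_ie_z/n_i(z)$.*

- *(i) For all states $x$ and $z$, $\;n_i(x)\,\partial_iF_i^z(x)\le2$.*
- *(ii) For all nonnegative $\kappa\in\mathcal K$, $\;\sum_z\kappa(z)G_i(z,z)\le4X$.*

*Proof.* Let $h(w,x)$ be the probability that a roll-out of $\pi_i$ started at $w$ visits $x$. The Markov property gives
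$$G_i(w,x)=h(w,x)G_i(x,x),\qquad G_i(w,z)\ge h(w,x)G_i(x,z).$$
Averaging over $w\sim\alpha$ shows that $F_i^z(x)\le F_i^x(x)$. Therefore
$$F_i^z(x)-F_i^z(w)\le(1-h(w,x))F_i^x(x)=F_i^x(x)-F_i^x(w).\tag{12}$$
The right side is nonnegative, and (12) also holds when $w$ is the stopped state.

Take $w$ to be the random successor of $x$. The right side of (12) then has mean $1/n_i(x)$, and the left side has nonnegative mean. So the mean absolute value of the left side is at most $2/n_i(x)$, which proves (i).

For (ii), the flow equation $n_j=\alpha+n_jM_j$ gives
$$(L_j^\top f)(x)=\alpha(x)f(x)+\sum_wn_j(w)M_j(w,x)\big(f(x)-f(w)\big).$$
Applying (12) and then the overlap condition,
$$(L_m^\top F_i^z)(x)\le(L_m^\top F_i^x)(x)\le2(L_i^\top F_i^x)(x)=2(L_i^\top L_i^{-1})_{xx},$$
and the last quantity is nonnegative. Since $F_i^z(z)=(F_m^z)^\top L_m^\top F_i^z$ and $n_i\le2n_m$, we get
$$G_i(z,z)\le4\sum_xG_m(x,z)\,(L_i^\top L_i^{-1})_{xx}.$$
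Summing against $\kappa$ gives the bound $4\operatorname{tr}(L_i^\top L_i^{-1})$.

If $L_i^\top f=\chi L_if$ for a nonzero complex vector $f$, then $\chi=\overline{f^*L_if}/(f^*L_if)$. The denominator is nonzero because $\mathcal E_i$ is positive definite. So all eigenvalues of $L_i^{-1}L_i^\top$ have modulus one, and the trace is at most $X$. ∎

The next lemma is the source of the factor $K$. It bounds, on average over target states, the variance and the tail scale of the noise that extrapolation amplifies. Define the norm $B_i(f)=\|f\|_\infty+\|G_i\Gamma_if\|_\infty^{1/2}$.

**Lemma 4.3.** *Let $i<m$ and $W^z=G_iD_iG_me_z=\lambda(G_i-G_m)e_z$. For all nonnegative $\kappa\in\mathcal K$,*
$$\sum_z\kappa(z)\frac{\mathcal E_i(W^z)}{n_m(z)}\lesssim XK,\qquad \sum_z\kappa(z)B_i(W^z)\lesssim XK .$$

*Proof.* We first prove both bounds with $\lambda$ in place of $K$. This suffices when $\lambda<10\sqrt H$.

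Fix $z$ and omit the superscript on $F$. Since $L_m(F_i-F_m)=(L_m-L_i)F_i$ and $\mathcal E_i(F_i)=2F_i(z)$, inequality (9) and Lemma 4.2(i) give
$$\tfrac12\mathcal E_m(F_i-F_m)=F_i^\top(L_m-L_i)F_i-F_m^\top(L_m-L_i)F_i\le\frac1\lambda\Big(F_i(z)+2\sum_xF_m(x)\Big).$$
Now $W^z=\lambda n_m(z)(F_i-F_m)+\lambda(n_i(z)-n_m(z))F_i$, and $\lambda|n_i-n_m|\le n_m$. Hence
$$\frac{\mathcal E_i(W^z)}{n_m(z)}\lesssim\lambda\Big(G_i(z,z)+\sum_xG_m(x,z)\Big).$$
Summing against $\kappa$ and using Lemma 4.2(ii) proves the first bound.

For the second, let $g_j^z=G_je_z$. Then $\|g_j^z\|_\infty=G_j(z,z)$, and (8) gives $G_j\Gamma_jg_j^z\le2G_j(z,z)g_j^z$. In particular,
$$B_i(g_i^z)\lesssim G_i(z,z).\tag{13}$$
The same inequality with $j=m$ shows that $\sum_z\kappa(z)\Gamma_mg_m^z/G_m(z,z)\in2\mathcal K$. So by Lemma 4.2(ii), the numbers
$$t_z=\frac1{G_m(z,z)}\sum_xG_i(x,x)\,\Gamma_mg_m^z(x)$$
satisfy $\sum_z\kappa(z)t_z\le8X$. Since $G_i(w,x)\le G_i(x,x)$, we also have
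$$B_i(g_m^z)\le G_m(z,z)+2\sqrt{G_m(z,z)\,t_z}.$$
Cauchy–Schwarz and (11) give $\sum_z\kappa(z)B_i(g_m^z)\lesssim X$. As $W^z=\lambda(g_i^z-g_m^z)$, the second bound now follows from (13) and Lemma 4.2(ii).

It remains to treat $\lambda\ge10\sqrt H$. Let $f\in G_m\mathcal K$. The rows of $G_m$ sum to $H$, so (9), (11) and Cauchy–Schwarz give $G_m|D_if|\le3\sqrt{2H}$. Thus $D_iG_m\mathcal K\subseteq5\sqrt H\,\mathcal K$. Expanding $G_i=G_m(I-D_iG_m/\lambda)^{-1}$ as a geometric series yields
$$G_i\mathcal K\subseteq2G_m\mathcal K,\qquad G_iD_iG_m\mathcal K\subseteq10\sqrt H\,G_m\mathcal K .$$
By these inclusions and (11), every $W\in G_iD_iG_m\mathcal K$ has $B_i(W)\lesssim\sqrt H$. Since $e_z/G_m(z,z)\in\mathcal K$, we get $B_i(W^z)\lesssim\sqrt H\,G_m(z,z)$. With (11), this proves the second bound.

The set $\mathcal K$ is closed under changing the signs of coordinates. So the second inclusion also gives $\sum_z\kappa(z)|W^z(x)|\le10\sqrt H$ for each $x$. Finally, (9) and Lemma 4.2(i) give
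$$\mathcal E_i(W^z)=2\sum_xn_i(x)W^z(x)(D_iG_me_z)(x)\le24\,n_m(z)\sum_x|W^z(x)| .$$
Summing against $\kappa(z)/n_m(z)$ proves the first bound. ∎

We use the inequality of Freedman (1975) in the following form. Consider a martingale that starts at zero and has increments bounded by $B$ in absolute value. The probability that, at some time, its absolute value is at least $\sqrt{2V\ell}+B\ell$ while its predictable variation is at most $V$, is at most $2e^{-\ell}$.

**Lemma 4.4.** *With probability at least $1-p/2$, for all $i<m$,*
$$\|\widehat n_i-n_i\|_*\lesssim\sqrt\delta,\qquad \|(\widehat n_i-n_i)D_iG_m\|_*\lesssim\sqrt{K\delta}.$$

*Proof.* Fix a nonzero function $W$. Let $a=(I-M_i)W$, $g=\Gamma_iW$ and $B=B_i(W)$. Along a roll-out of $\pi_i$,
$$\sum_ta(x_t)-n_ia=\big(W(x_0)-\alpha W\big)+\sum_t\big(W(x_{t+1})-M_iW(x_t)\big).$$
So $N(\widehat n_i-n_i)a$ is the final value of a martingale with increments bounded by $2B$. Its predictable variation is at most $N(\alpha W^2+\widehat n_ig)$.

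Let $S=\sum_tg(x_t)$ for one roll-out. Ordering the time indices and applying the Markov property gives $\mathbb ES^j\le j!\,(n_ig)B^{2(j-1)}$. Hence $\mathbb Ee^{S/(2B^2)}\le1+n_ig/B^2$, and so $N\widehat n_ig\le2Nn_ig+2B^2\ell$ except with probability $e^{-\ell}$. By Freedman's inequality, except with probability $3e^{-\ell}$,
$$|(\widehat n_i-n_i)a|\lesssim\sqrt{\ell\,\mathcal E_i(W)/N}+\ell B_i(W)/N .$$

Take $\ell\asymp\iota$, with a union bound over $i$, $z$ and $W\in\{G_ie_z,W^z\}$. These two choices give the $z$th coordinates of the two vectors in the statement. Sum against any nonnegative $\kappa\in\mathcal K$, using Cauchy–Schwarz and $n_m\kappa\le1$.

For $W^z$, Lemma 4.3 bounds the sum by $O(\sqrt{K\delta}+K\delta)$. For $G_ie_z$ we have $\mathcal E_i(G_ie_z)=2n_i(z)G_i(z,z)$, so (13) and Lemma 4.2(ii) bound it by $O(\sqrt\delta+\delta)$. The claim follows because $K\delta\le1$. ∎

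The noise in step 3 is the vector $\zeta$ defined by
$$y=\alpha+\zeta+yM_{\widehat\pi}.\tag{14}$$

**Lemma 4.5.** *Let $V(f)=1+y\Gamma_{\widehat\pi}f$. With probability at least $1-p/2$, we have $|\zeta f|\lesssim\sqrt{\delta V(f)}$ for all $f\in[-1,1]^X$.*

*Proof.* Condition on step 1, and recall that $\widehat\pi$ averages the action distributions used in step 3. It follows that $N\zeta f$ is the sum of $f(x_0)-\alpha f$ over all roll-outs, plus the sum of $f(x')-\mathbb E[f(x')\mid\text{past}]$ over all steps. This is a martingale with increments bounded by $2$ and predictable variation at most $NV(f)$.

Except with probability $p/4$, every roll-out has length $O(H\iota)$, so $\|y\|_1\lesssim H\iota$. Apply Freedman's inequality with $\ell\asymp X\iota$ to every $f$ in a grid of mesh $1/(NH)$, and to every dyadic bound on $V(f)$ between $1$ and $O(H\iota)$. A union bound gives $|\zeta f|\lesssim\sqrt{\delta V(f)}+\delta$ on the grid. Rounding $f$ to the grid changes $\zeta f$ and $V(f)$ by $O(\iota/N)$. The claim follows because $\delta\le1\le V(f)$. ∎

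We can now prove the theorem. The comparison step below is in the spirit of the least action principle for abelian networks (Bond and Levine, 2016). The last step is a total variance argument, as in Azar et al. (2013).

*Proof of Theorem 4.1.* Work on the events of Lemmas 4.4 and 4.5. Define
$$r=\frac3\lambda\sum_{i<m}|\theta_i|\,|\widehat n_i-n_i|,\qquad v=\frac1\lambda\sum_{i<m}\theta_i(\widehat n_i-n_i)D_iG_m,\qquad Z=\|\zeta G_m\|_* .$$
Then $\|r\|_*+\|v\|_*\lesssim\epsilon$. By (7), $|\widehat d-d|\le r\pi_m$, where $r\pi_m$ denotes the array $r(x)\pi_m(a|x)$. Since $\xi_\theta\ge0$, equation (6) gives $d\ge-\bar y\pi_m$. Hence
$$b\le\bar y+r.\tag{15}$$

**Comparison with a flow that spends every budget.** Let
$$\Phi(u)=uM_m+(u\wedge b)(M_{\widetilde\pi}-M_m).$$
Equation (14) reads $y=\alpha+\zeta+\Phi(y)$. By (10), there is $\beta\ge0$ with $\beta G_m\ge r+|v|+|\zeta G_m|$ and $\|\beta\|_1\lesssim\epsilon+Z$. Put
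$$y^+=\bar y+v+\zeta G_m+\beta G_m .$$
By (15), $y^+\ge b$, so $\Phi(y^+)=y^+M_m+\sum_{i<m}\theta_i\widehat n_i(M_i-M_m)$. The flow equations of the base policies give $\bar y(I-M_m)=\alpha+\sum_{i<m}\theta_in_i(M_i-M_m)$. Multiplying the definition of $y^+$ by $I-M_m$ therefore shows that
$$y^+=\alpha+\zeta+\beta+\Phi(y^+).$$

The map $u\mapsto u\wedge b$ has secant slopes in $[0,1]$. So $\Phi(y^+)-\Phi(y)=(y^+-y)M_{\pi'}$ for a policy $\pi'$ that mixes $\pi_m$ and $\widetilde\pi$ at each state. It follows that $y^+-y=\beta G_{\pi'}$. This vector is nonnegative and has $\ell_1$ norm $H\|\beta\|_1$. Since $0\le\bar y\le Rn_m$ by (7), we conclude that
$$\|y-\bar y\|_1\lesssim H(\epsilon+Z),\qquad \|y\|_*\le\|y^+\|_*\lesssim R+Z.\tag{16}$$

**Bounding $Z$.** By (7), $|\widehat d|\le(r+6Rn_m)\pi_m$. Hence $y\widehat\pi\le(y+r+6Rn_m)\pi_m$. For $f\in G_m\mathcal K$, (11) and (16) then give $V(f)\lesssim R+Z$. Lemma 4.5 implies $Z\lesssim\sqrt{\delta(R+Z)}$, and so $Z\lesssim\sqrt{R\delta}\le\epsilon$.

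**Distance from the visit counts to the target.** At a state with $b>0$, we have $y\widehat\pi=y\pi_m+(1\wedge y/b)\,\widehat d$. At every state, $\sum_a|\widehat d|\le2b$. By (6) and (15), at every state,
$$\sum_a|y\widehat\pi-H\xi_\theta|\le|y-\bar y|+2[b-y]_++r\le3|y-\bar y|+3r .$$
By (16), it follows that $\|y\widehat\pi-H\xi_\theta\|_1\lesssim H\epsilon$. In particular, $\|y\|_1\lesssim H$.

**Distance from the visit counts to the returned policy.** By (14), $y-\alpha G_{\widehat\pi}=\zeta G_{\widehat\pi}$. Let $g$ be the sign vector of this difference, and let $f=G_{\widehat\pi}g/H\in[-1,1]^X$. Then $\|y\widehat\pi-H\mu_{\widehat\pi}\|_1=H\,\zeta f$. By (8) and (14),
$$y\Gamma_{\widehat\pi}f=\frac2H\,y(f\cdot g)-(\alpha+\zeta)f^2\le\frac{2\|y\|_1}H+|\zeta f^2| .$$
Since $V(f^2)\le4V(f)$, Lemma 4.5 gives $V(f)\lesssim1+\sqrt{\delta V(f)}$. Thus $V(f)\lesssim1$, and a second application gives $\zeta f\lesssim\sqrt\delta\le\epsilon$. The triangle inequality completes the proof. ∎

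We finally compare the two theorems. For $\theta=(1+\lambda,-\lambda)$, Theorem 4.1 with $p=\varepsilon/4$ meets both goals of Section 2 with $\widetilde O(XK/\varepsilon^2)$ roll-outs. So for $X\ge11K$ and small $\varepsilon$, the guarantee (1) costs
$$\frac{X\min\{\lambda,\sqrt H\}}{\varepsilon^2}$$
roll-outs, up to logarithmic factors. For three base policies, $\lambda\le\sqrt H$, and weights with $\|\theta\|_1\le S$ where $S\ge3\lambda$, the worst-case bounds again match, at $XS^2/(\lambda\varepsilon^2)$.

Two questions are left open. We do not determine the dependence on $S$ when both $\lambda\gg\sqrt H$ and $S\gg\lambda$. Our algorithm also runs policies other than the base policies in step 3, and we have not shown that base roll-outs alone achieve the same rate.
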